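# How Many Roaming Tokens Does Distributed Estimation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents that estimate a parameter from successive measurements and communicate only by passing $k$ tokens. The network is directed, changes over time according to a sequence fixed in advance, and is strongly connected over every window of $b$ steps. One token is known to attain the centralized mean square error (MSE) asymptotically. We determine how long this takes and how many tokens are needed to shorten the wait. For any fixed $\gamma>0$ and $k\le n^{1-\gamma}$, the best possible worst-case transient is $b\,2^{\Theta(n)}$. To come within a constant factor of the centralized MSE in polynomial time, $n^2$ tokens are necessary and sufficient up to logarithmic factors, and with that many the time drops to $O(nb)$. The lower bounds hold for all randomized algorithms, with unlimited memory and message size, and already for identical Gaussian sensors.

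## I. Introduction

This paper studies the finite-time performance of token algorithms for distributed estimation. A group of agents keeps measuring a common parameter, and each would like an estimate as good as the one a fusion center would compute. In *consensus+innovations* methods [2] all agents exchange information with their neighbors. In a token method only the holder of a token transmits, and by transmitting it gives the token away [3], [4].

Balthazar, Xavier and Sinopoli [1] showed that one token is enough for asymptotic optimality. Their result covers deterministic directed networks that are strongly connected over windows of $b$ steps. The time constant in their proof is $(n-1)b\,\delta^{-(n-1)b}$, where $\delta$ is the smallest positive transition probability of the token. They left open both the finite-time behavior and the use of many tokens. It is natural to hope that better routing, or a moderate number of tokens, would make the transient polynomial in $n$.

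Later work has studied multiple tokens [5] and history-dependent routing [6]. The lower bounds of Even [7], and their multi-token extension by Yeh and Chen [8], concern tokens that follow a given Markov chain. They do not limit an algorithm that chooses its own route.

Results on graph exploration support the same hope. A walker with memory explores a static digraph in polynomial time [9]. A lazy walk does so on time-varying connected undirected graphs [10], and on balanced digraphs [11], where the general directed case is left open. If a sequence of strongly connected digraphs is known in advance, $(n-1)^2$ steps suffice (see [12]). The closest negative result is due to Saxena and Mondal [13], who show that deterministic exploration needs about $n^2/2$ walkers against an adversary that reacts to their moves. That argument does not apply to the setting of [1], where routing is random and the network cannot react to it.

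*Contributions:* We show that no routing rule gives a polynomial transient unless the number of tokens is nearly quadratic.

- For $k\le n^{1-\gamma}$ the optimal transient is $b\,2^{\Theta(n)}$ (Theorems 1 and 4). The lower bound holds with in- and out-degrees at most three. The upper bound uses one token and is linear, rather than exponential, in $b$.
- With $k$ tokens, a network can keep the MSE of every agent above a constant times $1/(t\sqrt k\log^2(nS))$ for all $t\le Sb$ (Theorem 3). The centralized MSE is $1/(nt)$. At polynomial times, then, $\Omega(n^2/\log^4n)$ tokens are necessary.
- With $O(n^2\log^2n)$ tokens, every agent is within a factor two of the centralized MSE at any prescribed time $t\ge20nb$ (Theorem 2).

To our knowledge these are the first superpolynomial lower bounds for arbitrary randomized token routing on strongly connected networks fixed in advance, even for $k=1$.

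Section II gives the model and Section III the algorithms. Section IV analyzes the algorithms and proves the quadratic lower bound. Section V proves the exponential lower bound, and Section VI lists what remains open.

*Notation:* $A\preceq B$ means that $B-A$ is positive semidefinite, and $A^+$ is the pseudoinverse of $A$. The set of agents is $\mathcal V=\{1,\dots,n\}$, with $n\ge2$.

## II. Model and assumptions

At each time $t=1,2,\dots$ agent $i$ observes $y_i(t)=H_i\theta+w_i(t)$.

**Assumption 1.** The noise has zero mean, is independent over time and is uncorrelated across agents. The covariance $C_i$ of $w_i(t)$ is positive definite. With $B_i=H_i^\top C_i^{-1}H_i$, the matrix $\Sigma_c=\sum_iB_i$ is invertible.

Let $u_i(t)=H_i^\top C_i^{-1}\sum_{s\le t}y_i(s)$. The central estimator is $(t\Sigma_c)^{-1}\sum_iu_i(t)$, and its covariance is $\Sigma_c^{-1}/t$.

**Assumption 2.** The sequence of digraphs $(G(t))_{t\ge0}$ is deterministic, and the union of any $b$ consecutive graphs is strongly connected.

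We call such a sequence *admissible*. In the lower bounds it may depend on the algorithm, but not on the algorithm's random choices or on the noise.

*Token algorithms:* The agents know $n$, $k$, $b$, the time and the measurement model. They share a random seed, independent of the noise, which also determines the initial positions of the $k$ tokens. At step $t$ each agent learns the labels of its out-neighbors in $G(t)$, whether or not it holds a token. It may then send any of the tokens it holds to out-neighbors, each with an arbitrary message. These arrive at time $t+1$.

Tokens cannot be created, and there is no other communication. The decisions of agent $a$ and its estimate $\hat\theta_a(t)$ are arbitrary measurable functions of the seed and of everything it has seen. The algorithm of [1] is an example with $k=1$.

*Performance measures:* To separate the effect of the network from that of the sensors, we use the *benchmark model*: $\theta\in\mathbb R$, $H_i=1$, and independent $\mathcal N(0,1)$ noise. In this model put
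$$\mathrm{MSE}_a(t)=\sup_\theta\ \mathbb E\big[(\hat\theta_a(t)-\theta)^2\big].$$
An algorithm is *efficient at time $t$* if $\mathrm{MSE}_a(t)\le2/(nt)$ for every agent and every admissible sequence. We study two quantities:

- the *transient* $T(n,k,b)$, the least $T$ such that some $k$-token algorithm is efficient at all $t\ge T$;
- the *token requirement* $K(n,b,t)$, the least $k$ such that some $k$-token algorithm is efficient at time $t$.

## III. Token estimators

*One token:* Let $\tau_i$ be the time of the token's last visit to agent $i$, or zero if there was none. The token carries
$$J=\sum_i\tau_iB_i,\qquad d=\sum_iu_i(\tau_i).$$
As in [1], the holder replaces its previous contribution by the current one. It then saves a copy of $(J,d)$. To estimate $\theta$ at time $t$, agent $a$ takes its latest copy (initially zero), replaces its own contribution by $(tB_a,u_a(t))$, and outputs $J^+d$.

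The new ingredient is the route. It guesses the vertex set of a path, in the spirit of color coding [14].

> **Algorithm 1 (route).** Divide time into cycles of $nb$ steps.
> 1. At the start of a cycle, the holder draws a uniformly random subset $P$ of the other $n-1$ agents and writes it on the token.
> 2. At each step, if the holder has an out-neighbor in $P$, the token moves to one such agent, which is deleted from $P$. Otherwise the token waits.

*Many tokens:* An *exchange* started at time $t$ tries to deliver all the items $(i,u_i(t))$ to all agents. We use the doubling scheme that Chrobak, Gąsieniec and Rytter [15] introduced for radio networks, with a quota that limits the tokens spent. Put $\lambda=12\ln n$ and $R=\lceil4\lambda n\rceil\lceil\log_2n\rceil$. Each agent starts with $R$ tokens reserved for the exchange, and stops sending if they run out.

> **Algorithm 2 (exchange).** For $w=1,2,4,\dots$ with $w<n$, put $w'=\min(2w,n)$ and run a phase of $w'b$ steps.
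> 1. At the start of the phase, each agent independently becomes a source with probability $\min(1,\lambda/w)$. A source makes a packet of all the items it knows.
> 2. During the phase, an agent that has a packet sends it, on one token, to each current out-neighbor to which it has not yet sent that packet. It stops after sending that packet to $w'$ agents.

If an agent received all the items in the last completed exchange, it outputs the central estimate formed from them. Otherwise it uses its own measurements alone.

## IV. Main Results

We first analyze the two algorithms and then turn to lower bounds.

**Lemma 1** (The route reaches every agent). *Under Assumption 2, given the past, the token of Algorithm 1 visits any given agent during a cycle with probability at least $2^{1-n}$.*

*Proof.* Let the cycle start at $u$, and let $v\ne u$. While the set reachable from $u$ by time-respecting paths is not $\mathcal V$, some edge leaves it in the next $b$ steps. So $v$ is reachable within the cycle, as in [1, Lemma 7].

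Among such paths choose $u=v_0,v_1,\dots,v_\ell=v$ with the fewest edges, used at times $t_1<\dots<t_\ell$. With probability $2^{1-n}$ we have $P=\{v_1,\dots,v_\ell\}$. In that case, suppose that the token has followed $v_0,\dots,v_i$ and is at $v_i$ by time $t_{i+1}$. It leaves at a step no later than $t_{i+1}$, to some $v_j$ with $j>i$. If $j>i+1$, its trajectory followed by the rest of the path would be a time-respecting path with fewer edges. Hence $j=i+1$, and by induction the token reaches $v$. ∎

**Theorem 1** (Transient of one token). *Let Assumptions 1 and 2 hold, and let $0<\varepsilon<1$. With probability at least*
$$1-6n\exp\Big(-\frac{\varepsilon t}{2^n\,nb}\Big)$$
*the route is such that, conditionally on it, every agent's estimate at time $t$ is unbiased with covariance $\preceq\Sigma_c^{-1}/((1-\varepsilon)t)$. Consequently, for every $k\ge1$,*
$$T(n,k,b)\le\big\lceil2^{n+2}\,nb\ln(12n^2)\big\rceil .$$

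*Proof.* Split $[(1-\varepsilon)t,\,t]$ into two halves. Each contains at least $\varepsilon t/(2nb)-2$ whole cycles. By Lemma 1, a given agent is missed in a given half with probability at most $\exp(1-\varepsilon t/(2^nnb))$. So, with the stated probability, every agent is visited in both halves.

Every saved copy then has all $\tau_i\ge(1-\varepsilon)t$, and so $J\succeq(1-\varepsilon)t\Sigma_c$. The route is independent of the noise. Given the route, $J^{-1}d$ is therefore unbiased with covariance $J^{-1}$.

In the benchmark model an agent always has $J\ge t$. Take $\varepsilon=1/4$ and $t\ge2^{n+2}nb\ln(12n^2)$. The failure probability is at most $1/(2n)$, so the MSE is at most $4/(3nt)+1/(2nt)\le2/(nt)$. ∎

**Lemma 2** (An exchange succeeds). *Under Assumption 2, an exchange lasts at most $4nb$ steps. With probability at least $1-1/(2n)$ it delivers every item to every agent.*

*Proof.* The duration is at most $\sum_w2wb\le4nb$. Ignore the budget $R$ for the moment.

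We claim that every packet reaches at least $w'$ agents within its phase. Suppose that at the start of a window of $b$ steps, the set $U$ of agents having the packet has size less than $w'$. Some edge $(u,v)$ with $u\in U$ and $v\notin U$ appears in the window. Either $u$ delivers the packet to $v$, or $u$ fills its quota, in which case $w'$ agents have the packet. The claim follows.

Suppose now that each item is known to at least $w$ agents when phase $w$ starts. This is true for $w=1$. A given item is known to no source with probability at most $e^{-\lambda}$. If every item is known to some source, then each is known to at least $w'$ agents after the phase.

By the Chernoff bound, the phase has more than $2\lambda n/w$ sources with probability at most $e^{-\lambda/3}$. Otherwise each agent spends at most $(2\lambda n/w)\,2w=4\lambda n$ tokens in it. If this holds in all phases, the budget never binds. The total failure probability is at most
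$$\lceil\log_2n\rceil\,(n^{-11}+n^{-4})\le\frac1{2n}.\qquad∎$$

**Theorem 2** (A nearly quadratic number of tokens is sufficient).

1. *For $t\ge20nb$ we have $K(n,b,t)\le nR=O(n^2\log^2n)$.*
2. *For $S\ge20n$, some algorithm with $O(n^2\log^2n\,\log S)$ tokens is efficient at all $t\in[20nb,Sb]$.*
3. *Some $k=O(n^3\log^2n)$ gives $T(n,k,b)\le20nb$.*

*Proof.* Suppose that the last exchange completed by time $t$ started at a time at least $2t/3$. Its success is independent of the noise, so Lemma 2 gives
$$\mathrm{MSE}_a(t)\le\frac3{2nt}+\frac1{2n}\cdot\frac1t=\frac2{nt}.$$
For part 1, start one exchange at time $t-4nb$.

For part 2, start exchanges at $t_0=16nb$ and $t_{m+1}=\lfloor5t_m/4\rfloor$, each with its own reserve. They do not overlap, and $t_{m+1}+4nb\le3t_m/2$. Only $O(\log S)$ of them start by time $Sb$.

For part 3, use part 2 up to the time in Theorem 1, for which $\log S=O(n)$. Afterwards use the estimates produced by one further token that has been running Algorithm 1 from the start. ∎

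*A ring of groups:* Both lower bounds use random networks of the following form. The graphs are empty except at multiples of $b$, and we call step $sb$ *round* $s$. The graph of every round is strongly connected, so every realization is admissible.

The agents are split into $q\ge2$ groups $V_1,\dots,V_q$, whose graphs are independent of one another, of the seed and of the noise. Each group has a fixed agent called its *port*. In each round exactly one edge leaves $V_i$, and it goes to the port of $V_{i+1}$, with indices modulo $q$. The messages sent on these edges are the *output* of $V_i$.

The *state* of an agent at round $s$ is everything it has seen before learning its out-neighbors in that round. It includes the messages sent to it in round $s-1$.

**Lemma 3** (Isolation implies large error). *Consider the benchmark model and groups of size at most $m$. Suppose that for each $i$ there is a message sequence $Y_i$ with the following properties.*

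- *Its part up to time $t$ depends only on the seed, the graphs and the measurements of $V_i$ up to time $t$.*
- *For every $\theta$, it equals the output of $V_i$ in rounds $0,\dots,S-1$ with probability at least $1-1/(10q)$.*

*Then, for some realization of the graphs, $\mathrm{MSE}_a(t)\ge1/(24mt)$ for every agent $a$ and all $1\le t\le Sb$.*

*Proof.* Draw $\theta\sim\mathcal N(0,1)$, and let $E$ be the event that some output differs from its $Y_i$ in these rounds. Since $\mathbb P[E]\le0.1$, we can fix graphs for which the conditional probability of $E$ is at most $0.1$.

For $a\in V_{i+1}$, let $\tilde\theta$ be the estimate that $a$ computes at time $t$ when $V_{i+1}$ is simulated alone with input $Y_i$. Outside $E$ it equals $\hat\theta_a(t)$. It is a function of the seed and of the at most $2mt$ measurements of $V_i\cup V_{i+1}$.

Given these, $\theta$ is Gaussian with variance $\sigma^2\ge1/(1+2mt)\ge1/(3mt)$. A Gaussian puts mass less than $0.4$ on any interval of length $\sigma$. Thus
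$$\mathbb P\big[\,|\hat\theta_a(t)-\theta|\ge\sigma/2\,\big]\ge0.6-0.1 .$$
The Bayes risk is therefore at least $\sigma^2/8$, and so is the supremum over $\theta$. ∎

*A layered network:* Let $L\ge1$ and $F=\lceil4\sqrt k\,\rceil$. A group has stages $0,1,\dots,L$, in this order. Each stage consists of $2L$ consecutive layers of $F$ agents. The port belongs to no layer.

Every layer has one agent called its *gate*. The gates of stage $j$ are redrawn, independently and uniformly in their layers, at the rounds divisible by $2^j$. The edges are as follows.

- The port points to the whole first layer, and to the other agents of the group that are in no layer.
- Each gate points to the whole next layer. The last gate points to the next port.
- Every agent of the group other than the port points to the port.

A gate does not know which of its $F$ successors is the next gate. News of this can reach it only through the port and the earlier stages, and we will show that the news comes too late. Since silence also carries information, we compare pairs of runs, as in disagreement percolation [16].

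Fix a group. Let $\mathcal R$ be the actual run. Let $\mathcal R^s$ be the *muted* run in which all tokens sent by its port to the first layer in rounds $\ge s$ are discarded.

**Lemma 4** (The port cannot influence the output). *For every $k$-token algorithm and every $\theta$, with probability at least $1-4^{-L}$ the output of the group in rounds $0,\dots,2^L-1$ is the same in $\mathcal R$ and $\mathcal R^0$.*

*Proof.* Fix $\theta$, the noise, the seed and the graphs of the other groups. For $s$ divisible by $2^j$, let $A(j,s)$ be the event that every agent of stage $j$ sends the same messages in $\mathcal R$ and $\mathcal R^s$ during rounds $[s,s+2^j)$. Put $p_j=\sup_s\mathbb P[A(j,s)^c]$.

The two runs have the same states at round $s$, so $p_0=0$. We will prove
$$p_{j+1}\le2p_j+8^{-L}.\tag{1}$$
This gives $p_L\le2^L8^{-L}=4^{-L}$, which proves the lemma.

Let $2^{j+1}$ divide $s$. Put $s'=s+2^j$ and $I=[s',s'+2^j)$. Let $W_1,\dots,W_{2L}$ be the layers of stage $j$, and let $z_1,\dots,z_{2L}$ be their gates during $I$. For $1\le i\le L$, call $i$ *open* if $z_{2i-1}$ sends a token to $z_{2i}$ during $I$ in at least one of the runs $\mathcal R^s$ and $\mathcal R^{s'}$.

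We first bound the probability that all $i$ are open. Condition on all gates before round $s'$ and on all gates of the earlier stages. Then reveal $z_1,z_2,\dots$ in order. In both runs the port is muted during $I$, so no layer is affected in $I$ by the current gates of later layers.

Consider one of the two runs. For $v\in W_{2i-1}$, let $x(v)$ be the number of tokens that $v$ holds at round $s'$ or is sent during $I$. These numbers are determined by $z_1,\dots,z_{2i-2}$. A token could return to this layer only through the muted port, so $\sum_vx(v)\le k$. The conditional mean of $x(z_{2i-1})$ is therefore at most $k/F$.

The gate $z_{2i-1}$ sends tokens to at most $x(z_{2i-1})$ agents of $W_{2i}$, and this set is determined before $z_{2i}$ is revealed. It contains $z_{2i}$ with probability at most $k/F^2$, given $z_1,\dots,z_{2i-2}$. Counting both runs, $i$ is open with conditional probability at most $2k/F^2\le1/8$. Hence all $i$ are open with probability at most $8^{-L}$.

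Now suppose that $A(j,s)$ and $A(j,s')$ hold and that some $i$ is not open. The agents of $W_2,\dots,W_{2L}$ receive messages only from stage $j$. By $A(j,s)$, their states at round $s'$ agree in $\mathcal R^s$ and $\mathcal R$, and hence also in $\mathcal R^{s'}$.

Nothing is sent to $z_{2i}$ during $I$ in either muted run, so it sends the same messages in both. The same then holds successively for $z_{2i+1},\dots,z_{2L}$. By $A(j,s')$, the messages of $z_{2L}$ during $I$ also agree in $\mathcal R^{s'}$ and $\mathcal R$.

Thus stage $j+1$ is sent the same messages in $\mathcal R$ and $\mathcal R^s$ during $I$, and by $A(j,s)$ also during $[s,s')$. Its states at round $s$ agree, so $A(j+1,s)$ holds. This proves (1). ∎

**Theorem 3** (A nearly quadratic number of tokens is necessary). *For every $k$-token algorithm and every integer $S\ge1$ there is an admissible sequence on which, for every agent $a$ and all $1\le t\le Sb$,*
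$$\mathrm{MSE}_a(t)\ \ge\ \frac1{1008\,t\,\sqrt k\,\lceil\log_2(2nS)\rceil^2}.\tag{2}$$
*Consequently there are absolute constants $c_1,c_2>0$ such that, for all $t\ge20nb$,*
$$c_1\frac{n^2}{\log^4(t/b)}\ \le\ K(n,b,t)\ \le\ c_2\,n^2\log^2n.\tag{3}$$

*Proof.* Take $L=\lceil\log_2(2nS)\rceil$. The layered network needs
$$m_0=1+2L(L+1)F\le21L^2\sqrt k$$
agents per group. If $n<2m_0$, then (2) follows from the centralized Bayes risk $1/(1+nt)$.

Otherwise, form $q=\lfloor n/m_0\rfloor$ groups with sizes between $m_0$ and $2m_0$. Let $Y_i$ be the output of $V_i$ when its port is muted from round $0$. It depends only on the seed, the graphs and the measurements of $V_i$ taken so far. We have $2^L\ge S$ and $4^{-L}\le1/(10q)$. By Lemma 4 we can apply Lemma 3 with $m=2m_0$, which gives (2).

For the lower bound in (3), take $S=\lceil t/b\rceil$ and compare (2) with $2/(nt)$. The upper bound is Theorem 2. ∎

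In particular, for fixed $\gamma>0$ and $k\le n^{2-\gamma}$, inequality (2) gives
$$T(n,k,b)\ge b\,2^{\Omega(n^{\gamma/4})}.$$
Even $n^{1-\gamma}$ tokens *per agent* do not give a polynomial transient.

## V. Networks of bounded degree

For $k\le n^{1-\gamma}$ we now prove a lower bound that matches Theorem 1 up to the constant in the exponent. The building block is a combination lock of the kind used in reinforcement learning [17]. A static lock is easily learned by trial and error. We place many locks in series and replace them on geometrically separated time scales. We also draw their agents at random, so that tokens cannot be stationed in them.

*A network of locks:* Fix $\gamma\in(0,1]$ and $q\ge2$, let $n$ be large, and use groups of size $\lfloor n/q\rfloor$ or $\lceil n/q\rceil$. Put
$$N=\Big\lfloor\frac n{2q}\Big\rfloor,\quad D=\lceil\log_2n\rceil,\quad g=2D+1,\quad M=\lfloor n^{\gamma/4}\rfloor,\quad L=\Big\lfloor\frac N{2g}\Big\rfloor-1.$$
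In each group, $N$ agents are *mobile*. The others form a fixed directed cycle containing the port. Each mobile agent has its own *home* on the cycle and always points to it.

A *lock* consists of $g$ mobile agents, namely an entry and $D$ ordered pairs. It has $D$ independent fair bits, which select one *live* agent in each pair. The entry points to both agents of the first pair. Each live agent points to both agents of the next pair. The last live agent is the *exit*.

In every round there is one lock at each level $0,\dots,L$. The exit at level $j<L$ points to the entry at level $j+1$, and the exit at level $L$ points to the next port. A mobile agent in no lock is *idle*. A home points to its mobile agent exactly when that agent is idle or is the entry at level $0$.

The lock at level $j$ is replaced at the rounds divisible by $M^j$. All expiring locks first release their agents. The new locks are then filled one position at a time with uniformly chosen idle agents, and receive fresh bits. At least $N/2$ agents are idle at every draw.

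Each round's graph is strongly connected, with in- and out-degrees at most three. The locks that a group uses in rounds $[0,M^L)$ form a complete $M$-ary tree. The root is the lock at level $L$, and the children of a lock are those used directly below it during its life.

**Lemma 5** (Tokens do not leave their group). *Let $\rho=2gk/N+k2^{-D}$, and suppose that $2eM\sqrt\rho\le1/2$. For every $k$-token algorithm and every $\theta$, a given group outputs a token in rounds $[0,M^L)$ with probability at most $4eM\sqrt\rho$.*

*Proof.* Fix $\theta$, the noise, the seed and the graphs of the other groups.

*Step 1: revealing the randomness.* The *forecast* $\Phi_s$ is a hypothetical evolution of the locks present at round $s$, started from their actual states. Each lock runs until it expires, and its only input comes from the lock that is below it at round $s$. Tokens sent to homes or to the next port leave the forecast.

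The forecast can be computed level by level from the bottom. It does not depend on future draws, because the out-neighbors of a lock's agents are constant during its life. In round $s$ the locks send the same messages in $\Phi_s$ as in the actual run. Hence a lock that survives to round $s+1$ has the state that was forecast. The edge into the entry at level $0$ plays no role, since that lock expires before anything sent to it arrives.

A lock is *opened* at the first round $s$ for which it holds a token in $\Phi_s$ at some time during its life. In round $s$ we reveal, in order:

1. the bits of the locks that have just expired;
2. the agents of the new locks;
3. going up the levels, the bits of each lock opened at round $s$.

By induction on $s$, a present lock that is unopened has never held a token. It has sent nothing, so its bits have affected only the observations of its own agents. Everything else in the run so far, including the positions of the tokens, is determined by what has been revealed. Whether a lock is opened at round $s$, and its input in $\Phi_s$, are determined before its bits are revealed. Unrevealed bits therefore remain independent and fair.

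*Step 2: marked locks are rare.* A lock is *seeded* if one of its agents holds a token when the lock is created. At most $k$ agents hold tokens, so this has conditional probability at most $\rho_1=2gk/N$.

An unseeded lock is *leaky* if its exit sends a token upward in the forecast of the round in which it is opened. In that forecast the lock starts empty, and at most $k$ tokens reach its entry. The way tokens are divided between the two agents of a pair depends only on the bits of earlier pairs. The expected number that reach the live agent therefore falls by a factor of at least two at each pair. So the conditional probability of being leaky is at most $\rho_2=k2^{-D}$.

Call a lock *marked* if it is seeded or leaky. Each seeding test and each leak test is made at most once, at a point determined by what was revealed earlier. Fix a set of tests. Over those made so far, multiply the success indicators, each divided by its bound $\rho_1$ or $\rho_2$. This product is a nonnegative supermartingale starting at $1$. So all the tests are made and succeed with probability at most the product of their bounds. Summing over the two kinds of mark gives
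$$\mathbb P[\text{all locks of }U\text{ are marked}]\le\rho^{|U|}\tag{4}$$
for every fixed set $U$ of vertices of the tree.

*Step 3: a seeded lock pays for at most one unmarked lock.* The accounting here resembles parking on a tree [18]. Fix a round $s$. Call a present lock *disturbed* if the messages its exit sends upward in $\Phi_s$ differ from those it sends upward in $\Phi_{s-1}$ from round $s$ on. For a lock created at round $s$, the latter are taken to be empty. Call a lock *freshly seeded* if it is seeded and created at round $s$. We use two facts.

(a) *If a lock is not freshly seeded and the lock below it, if any, is undisturbed, then it is undisturbed and is not opened at round $s$.* If the lock is new, so is the one below it. It then starts without tokens and receives none. If the lock is old, its state at round $s$ and its subsequent input are those of $\Phi_{s-1}$. This includes the case where the lock below it is new, since both inputs are then empty.

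(b) *A disturbed lock has been opened by round $s$, and it is not an unmarked lock opened at round $s$.* In both excluded cases the two message sequences are empty.

Let $v$ be an unmarked lock opened at round $s$. By (a), there is a disturbed lock directly below it. Apply (a) repeatedly, going down through disturbed locks, until a freshly seeded lock $c(v)$ is reached.

By (b), all locks on the tree path from $c(v)$ to $v$ are opened. Also by (b), $v$ is the lowest unmarked lock above $c(v)$ that is opened in the round in which $c(v)$ is created. Thus $c(v)$ determines $v$, and the map $c$ is injective.

*Step 4: counting subtrees.* If the group outputs a token, then the root is opened. Let $\mathcal C$ be the connected component of the root among the opened locks. Step 3 maps the unmarked locks of $\mathcal C$ injectively to marked locks of $\mathcal C$. So at least half of $\mathcal C$ is marked.

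A subtree with $w$ vertices that contains the root is specified, in breadth-first order, by choosing $w-1$ of $Mw$ child positions. There are at most $\binom{Mw}{w-1}\le(eM)^w$ such subtrees, and each has $2^w$ subsets. By (4),
$$\mathbb P[\text{the root is opened}]\le\sum_{w\ge1}\big(2eM\sqrt\rho\,\big)^w\le4eM\sqrt\rho.\qquad∎$$

**Theorem 4** (The transient is exponential). *Fix $\gamma\in(0,1]$ and an integer $\kappa\ge1$. Let $n\ge n_0(\gamma,\kappa)$ and $1\le k\le n^{1-\gamma}$. For every $k$-token algorithm there is an admissible sequence, with in- and out-degrees at most three, on which*
$$\mathrm{MSE}_a(t)>\frac\kappa{nt}\qquad\text{for every agent $a$ and all }\ 1\le t\le b\,2^{\gamma n/(2000\kappa)}.$$
*In particular, for $n\ge n_0(\gamma,2)$,*
$$b\,2^{\gamma n/4000}\ \le\ T(n,k,b)\ \le\ \big\lceil2^{n+2}\,nb\ln(12n^2)\big\rceil .$$

*Proof.* Take $q=50\kappa$. Then $\rho=O(qn^{-\gamma}\log n)$, so $M\sqrt\rho\to0$ as $n\to\infty$. For large $n$, Lemma 5 shows that each output is empty in rounds $[0,M^L)$ with probability at least $1-1/(10q)$.

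Apply Lemma 3 with empty $Y_i$, with $S=M^L$ and with $m=\lceil n/q\rceil\le2n/q$. It gives $\mathrm{MSE}_a(t)\ge q/(48nt)>\kappa/(nt)$ for $t\le Sb$. For large $n$,
$$\log_2S=L\log_2M=(1-o(1))\frac{\gamma n}{32q}\ge\frac{\gamma n}{40q}.$$
The last statement follows by taking $\kappa=2$ and using Theorem 1. ∎

On the sequence obtained in this proof, with probability at least $0.9$ no token leaves its initial group before time $Sb$. The argument of Lemma 3 therefore also applies to the estimate carried by a given token, which is the quantity studied in [1].

Lemma 5 does not use the content of the messages. With $k=b=1$ it shows that every randomized walker, whatever its memory, has expected cover time $2^{\Omega(n)}$ on some fixed sequence of strongly connected digraphs of bounded degree. Lemma 1 gives the matching upper bound $2^{O(n)}$. Thus no local routing rule extends the polynomial bounds of [10], [11] to general directed networks.

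## VI. Future work

At polynomial times, (3) determines the token requirement up to logarithmic factors. We have not determined those factors, nor the base of the exponential in Theorem 4.

Our many-token algorithm starts with its tokens spread evenly and never reuses them. To be efficient at *all* times after $20nb$, including exponentially large ones, it takes $O(n^3\log^2n)$ tokens. It remains open whether recycling can bring this down to nearly $n^2$, and whether polynomially many tokens suffice when all start at one agent.

Finally, both lower bounds rely on the conservation of tokens. It would be useful to know how much token duplication is needed to remove the exponential transient.
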